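# RecMax Revisited: Reaching Almost Everyone versus Almost No One

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

RecMax, introduced by Goyal and Lakshmanan, asks for $k$ seed users whose ratings cause a recommender system to recommend a new product to as many other users as possible. On systems with $n$ users, it is known to be NP-hard to approximate within a factor of $n^{1-\epsilon}$, under both User-based and Item-based collaborative filtering. We sharpen both bounds in the original model, where rating thresholds are part of the input and the product may have earlier ratings.

For User-based filtering, with the neighborhood size part of the input, we assume the randomized Exponential Time Hypothesis. We show that no polynomial-time algorithm can then tell whether $k$ seeds reach $(1-\epsilon)n$ users or no seed set of any size reaches more than $(\log n)^{O(1)}$. A factor of $n$ is achievable, so this determines the best approximation factor up to a polylogarithmic term.

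For Item-based filtering, with any neighborhood size, it is NP-hard to tell whether $k$ seeds reach $n-n^{\epsilon}$ users or no seed set reaches anyone. Hence no approximation factor is achievable there unless P=NP.

**Keywords:** Recommender Systems, Collaborative Filtering, Seed Set Selection, Hardness of Approximation.

## 1. INTRODUCTION

A recommender system (RS) based on collaborative filtering decides what to show one user from the ratings of others. A company launching a product can use this by handing out samples to a few *seed* users, whose ratings then carry the product into other people's recommendation lists. Goyal and Lakshmanan [6] formalized the choice of seeds as the RecMax problem, and called the number of users reached the *hit score*.

Their main result is that RecMax is NP-hard to approximate within $n^{1-\epsilon}$, where $n$ is the number of users, for both User-based and Item-based methods. Their reductions start from Maximum Independent Set and keep the number of users linear in the number of vertices. Combined with the theorem of Khot and Ponnuswami [12], they rule out a factor of $n/2^{(\log n)^{3/4+\epsilon}}$, unless NP has randomized quasi-polynomial-time algorithms. This is the strongest bound for RecMax that we know to follow from the literature.

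These bounds leave three questions open. What is the true approximation factor, and is it the same for the two methods? Does the problem become easier when some campaign reaches nearly everybody? Can a larger budget make up for a poor choice of seeds? We address them with reductions that do not pass through Independent Set. As in the formulation of [6], rating thresholds are part of the input and the product may have earlier ratings. Our contributions are as follows.

- Under User-based filtering, a seed set that reaches at least one user can be found efficiently whenever one exists. This is a factor-$n$ approximation (§4).
- That factor is optimal up to a polylogarithmic term, if the neighborhood size is part of the input and the randomized Exponential Time Hypothesis (ETH) holds. Under the weaker assumption of [12], we replace the exponent $3/4+\epsilon$ above by any $\epsilon>0$ (§5, Theorem 1).
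- Under Item-based filtering, for every neighborhood size, it is NP-hard to distinguish a hit score of $n-n^\epsilon$ from a hit score of zero (§5, Theorem 2). So the two methods differ in approximability unless P=NP.
- Both lower bounds hold when the optimum covers almost all users, and against algorithms that may use any number of seeds.

We discuss earlier work in §2, fix the model in §3, and close with open problems in §6.

## 2. RELATED WORK

**Recommender Systems:** The User-based and Item-based predictors considered here go back to [9] and [15]. The closest work to ours is [6], from which we take the model, the use of earlier raters to fill a user's neighborhood, and the use of items rated by only two users. We know of no later work on the approximability of RecMax. Hardness results exist for related tasks with different objectives, such as choosing items for a new user to rate [3] and inserting training points to attack a nearest-neighbor classifier [17].

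**Influence Maximization:** Seed selection in social networks was formalized by Kempe et al. [11]. A standard way to enlarge a hardness gap in that area is to attach a large group of users who all respond to the same event (see, e.g., [14]). We use this device in Theorem 2. It does not suffice for Theorem 1, because in a User-based system it is easy to decide whether any one user can be reached.

**Hardness of Approximation:** The $n^{1-\epsilon}$ bound for Independent Set is due to Håstad [8] and was derandomized by Zuckerman [18]. We start instead from sparse solutions of linear systems, a problem studied by Arora et al. [1]. Polynomial hardness factors over $\mathbb F_2$ were obtained by OpenAI [13], using tables whose power sums are Reed–Solomon codewords, and were improved by Song [16]. Hair and Sahai [7] analyze such tables with arbitrary weights, through Hankel matrices and modules over a polynomial ring.

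Our Lemma 1 adapts the construction of [13] and uses those tools, and we claim no novelty for it. We prove it because we need a version that is uniform over growing primes. Checking equations by a random linear combination [4] and amplifying a gap by sampling [2] are also classical. The new ingredients of Theorem 1 are a test that checks many linear systems by a single count of seeds, and a rating log that makes a user carry out this test.

## 3. BACKGROUND AND PROBLEM STUDIED

Let $V$ be the set of all users and $n=|V|$. We write $R(u,i)$ for the rating of item $i$ by user $u$, and $\bar R_u$ for the mean of $u$'s ratings. The User-based method predicts

$$\hat R(v,i)=\frac{\sum_{u\in N_i(v)}w(u,v)R(u,i)}{\sum_{u\in N_i(v)}|w(u,v)|},\tag{1}$$

where $N_i(v)$ consists of the $d$ raters of $i$ most similar to $v$. Similarity is the Pearson correlation, with sums over the items rated by both users:

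$$w(u,v)=\frac{\sum_i (R(u,i)-\bar R_u)(R(v,i)-\bar R_v)}{\sqrt{\sum_i (R(u,i)-\bar R_u)^2}\sqrt{\sum_i (R(v,i)-\bar R_v)^2}}.\tag{2}$$

The Item-based method predicts

$$\hat R(v,j)=\frac{\sum_{i\in N_v(j)}w(i,j)R(v,i)}{\sum_{i\in N_v(j)}|w(i,j)|},\tag{3}$$

where $N_v(j)$ consists of the $d$ items rated by $v$ that are most similar to $j$. Similarity is the adjusted cosine, with sums over the users who rated both items:

$$w(i,j)=\frac{\sum_u (R(u,i)-\bar R_u)(R(u,j)-\bar R_u)}{\sqrt{\sum_u (R(u,i)-\bar R_u)^2}\sqrt{\sum_u (R(u,j)-\bar R_u)^2}}.\tag{4}$$

If fewer than $d$ neighbors are available, all are used. Ties are broken by an arbitrary fixed order. A similarity with zero denominator is $0$, and a prediction with zero denominator yields no recommendation.

**Problem Studied.** Let $\rho$ be the new product. Users who have already rated it are *early raters*. They keep their ratings and are neither seeded nor counted as reached. For every other user $u$, the input gives the rating $R(u,\rho)$ she would submit as a seed and a threshold $\theta_u$. A seed set $S$ *hits* such a user $v$ if $v\notin S$ and $\hat R(v,\rho)>\theta_v$. The hit score $f(S)$ is the number of users hit.

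**PROBLEM 1 (RecMax [6]).** Given the ratings, the thresholds, the neighborhood size $d$ and a budget $k$, choose $k$ seeds so as to maximize $f(S)$.

An algorithm approximates RecMax within a factor $r$ if its hit score is always at least $1/r$ times the optimum.

Our constructions use ratings in $\{1,\dots,5\}$, so a user with threshold 5 is never hit. A *filler* is an item rated by only one user, and serves to adjust her mean. We take a seed's mean to include her rating of $\rho$. If the system leaves means unchanged after seeding, only the choice of fillers changes.

A 3CNF formula has *size* $s$ if it has $s$ variables and $s$ clauses, each clause on three distinct variables. Any instance of 3SAT can be brought to this form, for all sufficiently large $s$, by standard padding. The randomized ETH [10] implies that 3SAT has no bounded-error algorithm running in time $2^{o(\text{number of variables})}$. Logarithms are to base 2.

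## 4. CAN A SINGLE USER BE REACHED?

We begin with the most modest goal of a campaign, which is to obtain one recommendation. For User-based systems this is easy. Since Eq. 2 involves square roots, we count arithmetic operations and comparisons on similarity values as single steps.

**PROPOSITION 1.** *Under User-based filtering, one can find in polynomially many steps a set of $k$ seeds with $f(S)\ge1$, whenever such a set exists. Hence RecMax can be approximated within a factor of $n$.*

**PROOF.** Try each target $v$. When $u$ has rated $\rho$ and $v$ has not, $w(u,v)$ does not depend on who else is seeded. Sort $V\setminus\{v\}$ by decreasing value of this similarity, using the system's tie-breaking order. Define the *gain* of $u$ as

$$w(u,v)R(u,\rho)-\theta_v|w(u,v)|.$$

By Eq. 1, $v$ is hit exactly when the gains of her neighbors have a positive sum.

These neighbors are the raters of $\rho$ in some prefix of the list. Either the prefix contains exactly $d$ raters, or it is the whole list and contains fewer. Enumerate every prefix and every number $j\le k$ of seeds in it for which one of these two cases occurs. For each choice, seed the $j$ eligible users of largest gain in the prefix and any $k-j$ eligible users after it, if there are enough. This maximizes the sum of gains for that choice. So if any set of $k$ seeds hits $v$, one of the sets tried does. The optimum is at most $n$, which gives the factor. □

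## 5. COMPLEXITY OF RECMAX

We now show that Proposition 1 is nearly the best one can do for User-based systems, and that it has no counterpart for Item-based systems.

The User-based reduction rests on one observation. Each seed who enters a full neighborhood pushes one early rater out of it. If the early raters are lined up suitably, the prediction rises and falls with the number of such seeds in any pattern we choose. The following helper problem captures this.

**PROBLEM 2 (Maximum Guarded Count, MGC).** We are given a set $U$, a budget $k$, and $m$ tests $(A,B,J)$, where $A,B\subseteq U$ and $J\subseteq\{0,\dots,|U|\}$. A set $S\subseteq U$ *passes* a test if $S\cap B=\emptyset$ and $|S\cap A|\in J$. Find a set of size $k$ that passes the most tests.

To prove MGC hard, we first encode satisfiability by sparse solutions of linear systems, following [13, 7].

**LEMMA 1.** *Let $\varphi$ be a 3CNF formula of size $s$ and let $h\ge1$ be an integer. Put $D=5s^2h^2$ and $q=100D^3$. For every prime $p>s+q$, one can construct in time $p^{O(1)}$ a linear system over $\mathbb F_p$ with $(7s+1)qp$ unknowns such that:*

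*(a) if $\varphi$ is satisfiable, there is a 0/1 solution with exactly $(s+1)q$ ones;*

*(b) otherwise, there is no solution with at most $hq/2$ nonzero entries.*

**PROOF.** Identify the variables with $1,\dots,s\in\mathbb F_p$, and let $P=\{s+1,\dots,s+q\}$. For a clause $C$, let $Z_C(X)=\prod_{i\in C}(X-i)$, the product being over its three variables. For each of the seven assignments $\beta$ to these variables that satisfy $C$, let $L_{C,\beta}$ be the polynomial of degree at most 2 with $L_{C,\beta}(i)=\beta_i$ for $i\in C$.

The unknowns are $x_0(\alpha,y)$ and $x_{C,\beta}(\alpha,y)$, for $\alpha\in P$ and $y\in\mathbb F_p$. We impose three groups of conditions.

- (E1) $\sum_y x_0(\alpha,y)=1$ for every $\alpha$.
- (E2) $\sum_\beta x_{C,\beta}(\alpha,y)=x_0(\alpha,y)$ for all $C,\alpha,y$.
- (E3) For all $C,\beta$ and $0\le j\le 2sh^2$, the function
$$\alpha\mapsto\sum_y x_{C,\beta}(\alpha,y)\left(\frac{y-L_{C,\beta}(\alpha)}{Z_C(\alpha)}\right)^j$$
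agrees on $P$ with a polynomial of degree at most $sj$. Here $0^0=1$.

Condition (E3) asks for membership in a linear space, so Gaussian elimination turns it into linear equations.

For (a), let $\sigma$ satisfy $\varphi$, and let $Q$ be the polynomial of degree less than $s$ with $Q(i)=\sigma_i$ for all variables $i$. Set $x_0(\alpha,Q(\alpha))=1$ and $x_{C,\sigma|_C}(\alpha,Q(\alpha))=1$ for all $\alpha$ and $C$, and set all other unknowns to 0. Conditions (E1) and (E2) are clear. Condition (E3) holds because $(Q-L_{C,\sigma|_C})/Z_C$ is a polynomial of degree at most $s$.

For (b), take a solution with at most $hq/2$ nonzero entries. Let $P_0$ be the set of $\alpha\in P$ at which at most $h$ unknowns are nonzero, so that $|P_0|\ge q/2$. We recover a satisfying assignment in two steps.

*Step 1.* We claim that for each $(C,\beta)$ there is a polynomial $G_{C,\beta}(X,Y)$, monic in $Y$ and of total degree at most $D$, with these properties:

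- (G1) $G_{C,\beta}(\alpha,y)=0$ whenever $\alpha\in P_0$ and $x_{C,\beta}(\alpha,y)\ne0$.
- (G2) For each $i\in C$, the polynomial $G_{C,\beta}(i,Y)$ is a power of $Y-\beta_i$.

Fix $(C,\beta)$ and drop these subscripts. Let $r\le h$ be the maximum, over $\alpha\in P_0$, of the number of $y$ with $x(\alpha,y)\neq0$. If $r=0$, take $G=1$.

Otherwise, let $\nu_j\in\mathbb F_p[X]$ be the polynomials given by (E3). Put $\mathbf v_j=(\nu_j,\dots,\nu_{j+r-1})^T$, and let $\mathbf H$ be the matrix with columns $\mathbf v_0,\dots,\mathbf v_{r-1}$. For fixed $\alpha$, the values $z_y=(y-L(\alpha))/Z(\alpha)$ are distinct for distinct $y$. At a point $\alpha$ attaining the maximum $r$, we have

$$\mathbf H(\alpha)=\mathbf T\,\mathrm{diag}(x(\alpha,y))\,\mathbf T^T,$$

where $y$ ranges over the $r$ nonzero positions and $\mathbf T$ is the Vandermonde matrix of the corresponding $z_y$. Thus $\det\mathbf H$ is a nonzero polynomial. Its degree $\delta$ is at most $sr(r-1)$, so $r+\delta\le sh^2$. In particular, (E3) defines $\mathbf v_j$ for all $j\le r+\delta$.

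By the Smith normal form, the quotient $\mathbb F_p[X]^r/\mathbf H\,\mathbb F_p[X]^r$ has dimension $\delta$ over $\mathbb F_p$. The images of $\mathbf v_r,\dots,\mathbf v_{r+\delta}$ in it are therefore linearly dependent. This gives a relation

$$\sum_{j=0}^{e}g_j\mathbf v_j=0,\qquad r\le e\le sh^2,\quad g_e=1,\tag{5}$$

where $g_r,\dots,g_e$ are constants and $g_0,\dots,g_{r-1}$ are polynomials. Cramer's rule gives $\deg g_j\le s(r(r-1)+e)\le2s^2h^2$.

Evaluating Eq. 5 at any $\alpha\in P_0$ yields

$$\sum_y x(\alpha,y)\,z_y^{\,a}\sum_{j=0}^e g_j(\alpha)z_y^{\,j}=0\qquad(0\le a<r).$$

At most $r$ values of $y$ have $x(\alpha,y)\ne0$. By the invertibility of Vandermonde matrices, the inner sum vanishes for each of them. Now define

$$G(X,Y)=\sum_{j=0}^e g_j(X)\,(Y-L(X))^j\,Z(X)^{e-j}.$$

This polynomial is monic in $Y$, has total degree at most $2s^2h^2+3e\le D$, and satisfies (G1). For $i\in C$ we have $Z(i)=0$, so $G(i,Y)=(Y-\beta_i)^e$, which is (G2).

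*Step 2.* By (E1), we can pick for each $\alpha\in P_0$ a point $(\alpha,y_\alpha)$ with $x_0(\alpha,y_\alpha)\ne0$. For each clause $C$, the product $F_C=\prod_\beta G_{C,\beta}$ has degree at most $7D$. By (E2) and (G1), it vanishes at all the picked points.

Fix one clause. Some irreducible factor $\Gamma$ of its product vanishes at no fewer than $|P_0|/(7D)>7D^2$ picked points. Since $\Gamma$ divides one of the polynomials of Step 1, it has degree at most $D$. For the same reason it has positive degree in $Y$ and can be taken monic in $Y$.

Bézout's theorem says that coprime bivariate polynomials have at most as many common zeros as the product of their degrees. Hence $\Gamma$ divides every $F_C$. So for every clause $C$ it divides $G_{C,\beta(C)}$ for some $\beta(C)$. By (G2), for each $i\in C$, the value $\beta(C)_i$ is the unique root of $\Gamma(i,Y)$, and this root does not depend on $C$. The assignments $\beta(C)$ therefore agree on shared variables, and together they satisfy $\varphi$. □

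The next lemma checks many such systems with one count. Its key feature is that the number of tests grows exponentially with a parameter $\lambda$, while the number that can be passed in the unsatisfiable case grows only polynomially.

**LEMMA 2.** *There are a constant $c$ and a randomized algorithm that, given a formula $\varphi$ of size $s$ and an integer $\lambda\ge1$, runs in time $(s2^\lambda)^{O(1)}$ and outputs an MGC instance with $m\ge2^\lambda$ and $|U|+1\le m/(8s)$. With probability at least $0.9$:*

*(a) if $\varphi$ is satisfiable, some set of size $k$ passes at least $(1-\frac1{2s})m$ tests;*

*(b) otherwise, no subset of $U$ passes more than $(s\lambda)^c$ tests.*

**PROOF.** Put $h=16s^2\lambda^2$, and let $q$ be as in Lemma 1. Take consecutive primes above $s+q$ until their product $M$ is at least $2^\lambda$. At most $\lambda$ primes are used. By Chebyshev's bound the largest, $p^*$, is at most $(s\lambda)^{O(1)}$. Also $M\le2^\lambda p^*$.

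For each of these primes $p$, build the system of Lemma 1 on its own set of unknowns, and write it as $\sum_\tau x_\tau\mathbf a_\tau=\mathbf b_p$. Let $N\le(s\lambda)^{O(1)}$ be the total number of unknowns.

Give each unknown $\tau$ of the system for $p$ a *block*, consisting of $p-1$ *cells* with $M/p$ elements each. Let $U$ be the disjoint union of all blocks, so that $|U|<NM$. Set

$$k=\sum_p(s+1)q(p-1)\frac Mp,\qquad m=8sNM.$$

Draw $m$ tests independently, each as follows.

1. Include each block in $B$ independently with probability $\pi=1/(8s^2\lambda q)$.
2. For each $p$, choose a uniformly random vector $\mathbf r_p$ over $\mathbb F_p$, with one entry per equation. For each unknown $\tau$ of that system, read $\langle\mathbf r_p,\mathbf a_\tau\rangle$ as an integer $c_\tau\in\{0,\dots,p-1\}$. Include the first $c_\tau$ cells of its block in $A$.
3. Let $J$ consist of the integers in $\{0,\dots,|U|\}$ that are congruent modulo $M$ to
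$$j^*=\sum_p\frac Mp\langle\mathbf r_p,\mathbf b_p\rangle.$$

*Part (a).* Let $S$ be the union of the blocks whose unknowns equal 1 in the solutions of Lemma 1(a). Then $|S|=k$, and for every test

$$|S\cap A|=\sum_p\frac Mp\sum_\tau c_\tau x_\tau\equiv j^*\pmod M.$$

The set $S$ consists of at most $2s\lambda q$ blocks, so it meets $B$ with probability at most $1/(4s)$. By the Chernoff bound, it fails more than $m/(2s)$ tests with probability at most $\exp(-m/(12s))<0.1$.

*Part (b).* Fix any $S\subseteq U$, which may fill blocks and cells only partly. Let $T$ be the set of unknowns whose blocks meet $S$. We claim that $S$ passes a random test with probability at most $2^{-\lambda}$.

If $|T|>hq/2$, then $S$ avoids $B$ with probability at most $\exp(-\pi hq/2)=\exp(-\lambda)$, and the claim follows.

Suppose $|T|\le hq/2$. By Lemma 1(b), for every $p$, the vector $\mathbf b_p$ lies outside the span of the columns $\mathbf a_\tau$ of that system with $\tau\in T$. Condition on all the values $c_\tau$ with $\tau\in T$. This fixes $|S\cap A|$, while the values $\langle\mathbf r_p,\mathbf b_p\rangle$ remain uniform and independent. By the Chinese remainder theorem, $j^*$ is then uniform modulo $M$. So $|S\cap A|\in J$ with probability $1/M\le2^{-\lambda}$, which proves the claim.

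Which tests $S$ passes depends only on how many elements it has in each cell. There are at most $(M+1)^{Np^*}$ such profiles. Let

$$t=\left\lceil 6m2^{-\lambda}+Np^*\log(M+1)\right\rceil+4.$$

A fixed profile passes at least $t$ tests with probability at most

$$\binom mt2^{-\lambda t}\le\left(\frac{3m2^{-\lambda}}t\right)^t\le2^{-t}.$$

By the union bound, some profile does so with probability at most $1/16$. Finally, $m2^{-\lambda}\le8sNp^*$ and $\log M\le\lambda+\log p^*$, so $t\le(s\lambda)^c$ for an absolute constant $c$. □

We can now turn to RecMax itself.

**THEOREM 1.** *Consider User-based filtering given by Eq. 1 and 2, with $d$ part of the input. There is an absolute constant $c_0$ such that, for every fixed $\epsilon\in(0,1/2)$, no randomized polynomial-time algorithm distinguishes the cases*

- *YES: some set of $k$ seeds has $f(S)\ge(1-\epsilon)n$;*
- *NO: every seed set, of any size, has $f(S)\le t(n)$,*

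*in each of the following settings:*

*(i) $t(n)=n^\epsilon$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$;*

*(ii) $t(n)=2^{(\log n)^\epsilon}$, assuming 3SAT has no randomized quasi-polynomial-time algorithm;*

*(iii) $t(n)=(\log n)^{c_0}$, assuming the randomized ETH.*

*Under the respective assumption, RecMax cannot be approximated within a factor of $n/(2t(n))$ in polynomial time. This holds even if all ratings lie in $\{1,\dots,5\}$ and every seed rates $\rho$ with 4.*

**PROOF.** We first turn an MGC instance into a RecMax instance with the same budget. Put $d=|U|+1$. There are three kinds of users:

- the elements of $U$, each with threshold 5;
- early raters $o_{i,r}$, for $1\le i\le d$ and $r\in\{3,4,5\}$, where $o_{i,r}$ has rated $\rho$ with $r$;
- one *audience* user for each test, with threshold $4+\frac1{2d}$.

Every seed rates $\rho$ with 4.

*Similarities.* Let $W=20d^2$, and let $\omega_i=10d-i$ for $0\le i\le d$. Consider the audience user $v$ of a test $(A,B,J)$. Put $\chi_0=0$. For $1\le i\le d$, put $\chi_i=1$ if $d-i\in J$ and $\chi_i=0$ otherwise, and let $r_i=4+\chi_i-\chi_{i-1}$. Whenever $u$ has rated $\rho$ and $v$ has not, we want

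$$w(u,v)=\begin{cases}1&u\in B,\\ \omega_0/W&u\in A\setminus B,\\ \omega_i/W&u=o_{i,r_i},\ 1\le i\le d,\\ 0&\text{otherwise.}\end{cases}\tag{6}$$

Pairs with target similarity 0 share no item. For a pair with target $a/W>0$, create $2W$ pairs of items rated only by $u$ and $v$. User $v$ rates every pair $(4,2)$. User $u$ rates $W+a$ pairs $(4,2)$ and the other $W-a$ pairs $(2,4)$.

Give each $u\in U$ a filler rated 2, and each $o_{i,r}$ a filler rated $6-r$. Then seeds in $U$, early raters and unseeded audience users all have mean 3. Eq. 2 evaluates to $4a/(4W)$, as required. The construction has polynomial size.

*Hits.* Let $S$ be any seed set and let $v\notin S$ be an audience user. We claim that $v$ is hit if and only if $S\cap U$ passes her test.

Let $j=|S\cap(A\cup B)|$ and $e=d-j\ge1$. By Eq. 6, the neighbors of $v$ are these $j$ seeds and $o_{1,r_1},\dots,o_{e,r_e}$. Thus $\hat R(v,\rho)=4+\Sigma/\Omega$, where $\Omega$ is $W$ times the sum of their similarities and

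$$\Sigma=\sum_{i=1}^e\omega_i(\chi_i-\chi_{i-1})=\omega_e\chi_e+\sum_{i=1}^{e-1}\chi_i<10d.$$

If $S$ meets $B$, then $\Omega\ge20d^2$. So $\Sigma/\Omega<1/(2d)$ and $v$ is not hit.

If $S$ avoids $B$, then $j=|S\cap A|$ and $9d^2\le\Omega\le10d^2$. When $j\in J$ we have $\chi_e=1$, so $\Sigma\ge9d$ and $\Sigma/\Omega\ge0.9/d$, and $v$ is hit. When $j\notin J$ we have $\Sigma<d$, so $\Sigma/\Omega<1/(9d)$, and $v$ is not hit.

This proves the claim. Hence $f(S)$ is at most the number of tests passed by $S\cap U$, with equality when $S\subseteq U$.

*Parameters.* Apply the construction to the instance of Lemma 2. Then

$$2^\lambda\le n\le m+4d\le m+\frac m{2s}.$$

With probability at least $0.9$, a satisfiable formula gives $k$ seeds with $f(S)\ge(1-1/s)n$, and an unsatisfiable one gives $f(S)\le(s\lambda)^c$ for all $S$. We may assume that $s$ is large enough that $1/s\le\epsilon$ and that $\lambda\le s$ in each choice below.

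(i) Take $\lambda=\lceil(2c/\epsilon)\log s\rceil$. Then $(s\lambda)^c\le s^{2c}\le n^\epsilon$, and the reduction takes polynomial time.

(ii) Take $\lambda=\lceil(2c\log s)^{1/\epsilon}\rceil$. Then $(s\lambda)^c\le s^{2c}\le2^{(\log n)^\epsilon}$, and the reduction takes quasi-polynomial time.

(iii) Take $\lambda=\lceil s^{1/4}\rceil$ and $c_0=5c$. Then $(s\lambda)^c\le\lambda^{5c}\le(\log n)^{c_0}$. A formula on $\ell$ variables, with duplicate clauses removed, can be padded to size $s=O(\ell^3)$. The reduction then takes time $2^{O(\ell^{3/4})}$.

In each case, composing the reduction with a polynomial-time distinguisher contradicts the assumption. An approximation within $n/(2t(n))$ would give such a distinguisher, since in the YES case it would hit at least $2(1-\epsilon)t(n)>t(n)$ users. □

In an Item-based system, the seeds change the similarities that rank a user's neighbors. This lets a single user check a whole solution, and the reduction is much simpler.

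**THEOREM 2.** *Consider Item-based filtering given by Eq. 3 and 4, with any neighborhood size $d\in\{1,2,\dots\}\cup\{\infty\}$. For every fixed $\epsilon\in(0,1)$, it is NP-hard to distinguish the cases*

- *YES: some set of $k$ seeds has $f(S)\ge n-n^\epsilon$;*
- *NO: every seed set, of any size, has $f(S)=0$.*

*Hence RecMax cannot be approximated within any factor in polynomial time unless P=NP. This holds even if all ratings lie in $\{1,\dots,5\}$, there are five early raters, and every rating of $\rho$ is 5.*

**PROOF.** We reduce from Exact Cover by 3-Sets, which is NP-complete [5]. Given a family $\mathcal F$ of 3-element subsets of a set $E$, it asks whether some subfamily partitions $E$. Let $k=|E|/3$.

Create five early raters, one user with threshold 5 for each set in $\mathcal F$, and $(|\mathcal F|+5)^{\lceil1/\epsilon\rceil}$ audience users with threshold $4.5$. At most $n^\epsilon$ users lie outside the audience. Early raters and seeds rate $\rho$ with 5.

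Create items $g$ and $z$, and items $b_e^+,b_e^-$ for each $e\in E$. They are rated as follows.

- Three early raters give $g$ a 5, and the other two give it a 1.
- One early rater gives every $b_e^+$ a 1 and every $b_e^-$ a 5.
- The user of a set $F$ gives $b_e^+$ a 5 and $b_e^-$ a 1, for each $e\in F$.
- Each audience user gives $g$ a 5, $z$ a 4, and every $b_e^\pm$ a 1.

Add fillers rated 2 or 4 so that every user has mean 3 once she has rated $\rho$. The fillers of an unseeded audience user have similarity 0 to $\rho$.

Suppose $S$ contains $a$ audience users. By Eq. 4,

$$w(g,\rho)=\frac{1+a}{5+a}\in(0,1),\qquad w(z,\rho)=\begin{cases}0&a=0,\\1&a\ge1.\end{cases}$$

If $a=0$ and $e$ lies in exactly $c_e$ seeded sets, then also

$$w(b_e^\pm,\rho)=\pm\frac{c_e-1}{c_e+1}.$$

If an exact cover exists, seed its $k$ sets. Among the items rated by an audience user, $g$ then has similarity $1/5$ and all others have similarity 0. Her predicted rating is 5 for every $d$, so the whole audience is hit.

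Suppose no exact cover exists, and let $S$ be arbitrary. We claim that some item $i\neq g$ rated by the whole audience has $w(i,\rho)>w(g,\rho)$. If $a\ge1$, take $i=z$. If $a=0$, some $e$ has $c_e\ne1$, and then one of $b_e^\pm$ has similarity at least $1/3>1/5$.

Let $v\notin S$ be an audience user. She rates every item other than $g$ at most 4. If $g$ is not in her neighborhood, her predicted rating, if defined, is at most 4. If $g$ is in her neighborhood, then so is $i$, and

$$\hat R(v,\rho)\le4+\frac{w(g,\rho)}{w(g,\rho)+w(i,\rho)}<4.5.$$

So nobody is hit. □

**Discussion.** The gaps above cannot occur for the Maximum Encirclement Problem, through which the reductions of [6] pass. There a node is encircled when it is unseeded and all its neighbors are seeds, so the encircled nodes form an independent set. If $(1-\epsilon)n$ nodes can be encircled, the graph has a vertex cover of size $\epsilon n$. Seeding the endpoints of a maximal matching then encircles at least $(1-2\epsilon)n$ nodes, assuming none is isolated. In that problem, extra budget makes nearly perfect campaigns easy to approximate. Theorems 1 and 2 show that RecMax does not share this property.

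Our results have limits. Theorem 1 uses a randomized reduction, so it needs assumptions stronger than P≠NP. Its neighborhood size grows with the instance, as it does in the User-based reduction of [6]. Both of our reductions use early raters, which the model allows, although the Item-based reduction of [6] does not need them.

## 6. CONCLUSIONS AND FUTURE WORK

Under the randomized ETH, and with the neighborhood size part of the input, the best polynomial-time approximation factor for User-based RecMax lies between $n/(\log n)^{O(1)}$ and $n$. For Item-based RecMax, with any neighborhood size, no factor is achievable unless P=NP. Both lower bounds survive an unlimited seeding budget and a promise that almost everyone can be reached.

Several questions remain. Does User-based RecMax admit an $o(n)$ approximation, and can the reduction in Lemma 2 be made deterministic? What is the best User-based factor when $d$ is a constant? Do the same gaps hold when the product has no earlier ratings, or when thresholds are computed from the rating log instead of being given? The question raised in [6] about matrix factorization is also not addressed by our results.

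## 7. REFERENCES

[1] S. Arora, L. Babai, J. Stern, and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. Syst. Sci.*, 54(2), 1997.

[2] P. Berman and G. Schnitger. On the complexity of approximating the independent set problem. *Inf. Comput.*, 96(1), 1992.

[3] S. Biswas, L. V. S. Lakshmanan, and S. Basu Roy. Combating the cold start user problem in model based collaborative filtering. arXiv:1703.00397, 2017.

[4] R. Freivalds. Probabilistic machines can use less running time. In *IFIP Congress*, 1977.

[5] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[6] A. Goyal and L. V. S. Lakshmanan. RecMax: Exploiting recommender systems for fun and profit. In *KDD*, 2012.

[7] I. M. Hair and A. Sahai. Polynomial-factor deterministic NP-hardness for SVP in every $\ell_p$ norm with $p>2$. arXiv:2608.14529, 2026.

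[8] J. Håstad. Clique is hard to approximate within $n^{1-\epsilon}$. In *FOCS*, 1996.

[9] J. L. Herlocker et al. An algorithmic framework for performing collaborative filtering. In *SIGIR*, 1999.

[10] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.*, 62(2), 2001.

[11] D. Kempe, J. M. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *KDD*, 2003.

[12] S. Khot and A. K. Ponnuswami. Better inapproximability results for MaxClique, Chromatic Number and Min-3Lin-Deletion. In *ICALP*, 2006.

[13] OpenAI. *Ten Advances in Mathematics and Theoretical Computer Science*, Chapter 7. 2026.

[14] M. Salek, S. Shayandeh, and D. Kempe. You share, I share: Network effects and economic incentives in P2P file-sharing systems. arXiv:1107.5559, 2011.

[15] B. Sarwar, G. Karypis, J. Konstan, and J. Riedl. Item-based collaborative filtering recommendation algorithms. In *WWW*, 2001.

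[16] Z. Song. Hardness of Euclidean closest vector within $n^{1/2-\epsilon}$ and binary nearest codeword within $n^{1-\epsilon}$. Cryptology ePrint Archive, Paper 2026/1655, 2026.

[17] A. Vartanian, W. Rosenbaum, and S. Alfeld. Training-time attacks against $k$-nearest neighbors. arXiv:2208.07272, 2022.

[18] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3, 2007.
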